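# Which Queries Can Be Boosted from Marginal Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dworkin, Kearns and Xia (2014) showed that an oracle for approximate marginal inference can be boosted to a multiplicative approximation of DNF queries, whatever the distribution. We ask which other queries can be reached in this way, and show that there are none: for every Boolean query on $n$ variables, the number of oracle calls required equals its fractional DNF size, up to a factor of $O(\log n)$. Exact marginals are exponentially more powerful. They can be boosted to the event that a signed combination of few conjunctions is nonzero, and to no other kind of event, at a cost that is unavoidably pseudo-polynomial in the coefficients. We also determine the cost of threshold queries. Our lower bounds hold for adaptive randomized algorithms and use no complexity assumptions.

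## 1 Introduction

Most inference algorithms compute marginals, that is, probabilities of conjunctions of literals. Dworkin, Kearns and Xia (2014) showed that any such algorithm can do more. Building on Karp, Luby and Madras (1989) (KLM), they use it as a black box to approximate the probability of a DNF formula, and describe this as boosting the complexity of the query. For threshold DNFs they leave the black box behind and assume a tree network, remarking without proof that a marginal oracle is insufficient.

In this work we ask how far such boosting can go. Given a query $F$, how many marginals must be requested in order to approximate $P(F)$ multiplicatively, for every distribution $P$? The question concerns rare events, since marginals allow us to sample from $P$, and sampling gives additive approximations.

We first answer the question for approximate marginals. The number of calls is the fractional DNF size $\tau(F)$, up to a factor of $O(\log n)$. Thus *polynomially many calls suffice if and only if the query has a polynomial-size DNF*, and the reduction of Dworkin et al. reaches every query that any reduction can reach. This remains true if the oracle accepts soft evidence, so exponential tilting does not help.

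We then show that the answer changes when the error of the oracle is exactly zero. A DNF states that a nonnegative combination of conjunctions is nonzero. With exact marginals, the combination may also have negative coefficients. We call such a query a *disequality*. Every boostable query is a disequality with few terms, every disequality with few terms and small integer coefficients is boostable, and the condition on the coefficients cannot be dropped.

As an illustration, take the bond portfolios of Dworkin et al. Estimating the probability that at least $q\le n/2$ of $n$ bonds default takes about $\binom nq$ approximate marginals, but only $2^{\Theta(q)}$ exact ones, up to factors polynomial in $n$. The probability that the number of defaults *differs from* $n/2$ takes exponentially many approximate marginals, but polynomially many exact ones.

| Oracle | Arbitrary query $F$ | Threshold term |
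|---|---|---|
| Approximate, with or without soft evidence | between $\tau(F)/3$ and $O(\tau(F)\log n)$ | $\binom nq$, up to a factor $O(\log n)$ |
| Exact | polynomial only for short disequalities; polynomial if their coefficients are small integers | $2^{\Theta(q)}$, up to a factor $\mathrm{poly}(n)$ |
| Exact, with soft evidence | open problem | $\Theta(W)$ |

Table 1: Number of oracle calls required. In the last column, the first two rows refer to unit weights and threshold $q\le n/2$, and the third to the worst term of total weight $W$.

### 1.1 Related Work

Our results are summarized in Table 1. The closest earlier separation is due to Broadrick et al. (2025). They exhibit a model with tractable marginals for which Hamming weight marginals are #P-hard to compute exactly, and show that soft evidence makes such marginals computable by interpolation. We instead treat approximation and arbitrary queries, in an oracle model.

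Hailperin (1965) used linear programming duality to obtain the best bounds on the probability of an event from the probabilities of given events. Linial and Nisan (1990) studied how well small intersections determine the probability of a union, and a recent preprint (arXiv:2612.23797) addresses their question about adaptively chosen intersections. Bringmann et al. (2024) prove that KLM is optimal for unions accessed through volume, sampling and membership queries. To our knowledge, no earlier work determines which queries reduce to marginal inference.

Several of our tools come from the study of Boolean functions. Disequalities are a sparse version of the nondeterministic polynomials of de Wolf (2003). Chattopadhyay, Dahiya and Lovett (2025) use random restrictions to study combinations of conjunctions that approximate monotone functions, and our proof of Theorem 5 is in the same spirit. Other borrowed ideas are credited where they appear.

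## 2 Preliminaries

Let $V=\{0,1\}^n$ with $n\ge2$. A query is a nonconstant function $F:V\to\{0,1\}$. Let $S$ be its set of satisfying assignments, and let $U=V\setminus S$. For functions $w,g$ on $V$, write $w(g)=\sum_v w(v)g(v)$. Let $\delta_x$ denote the unit mass at $x$.

We identify a conjunction with its indicator function, so the empty conjunction is the constant 1. A *product function* has the form $\phi(v)=\prod_i\phi_i(v_i)$ with all $\phi_i\ge0$.

**Definition 1** (Oracles).

- Given a conjunction $C$, an **$\epsilon$-oracle** for $P$ returns a number between $(1-\epsilon)P(C)$ and $(1+\epsilon)P(C)$. It is **exact** if $\epsilon=0$.
- An oracle accepts **soft evidence** if it answers in the same way for every product function.
- A randomized algorithm **boosts** the oracle to $F$ with $s$ calls if, for every $P$ and every oracle for $P$, it makes at most $s$ adaptively chosen calls and, with probability at least $2/3$, outputs a number in $[P(F)/2,\,2P(F)]$.

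The algorithm and the accuracy $\epsilon$ may depend on $F$. In lower bounds, computation is free and answers are real numbers. In upper bounds, the success probability can be raised to $1-\delta$ by taking the median of $O(\log(1/\delta))$ runs.

Most of our lower bounds use the following standard hybrid argument.

**Lemma 1.** *Let $P_0$ be a distribution with oracle $O_0$. Let $P_r$ be a randomly chosen distribution with oracle $O_r$, such that always $P_r(F)>4P_0(F)$. Suppose that each fixed call is answered differently by $O_0$ and $O_r$ with probability at most $p$. Then boosting to $F$ takes at least $1/(3p)$ calls.*

*Proof.* Fix the algorithm's coins. Except with probability $sp$, the oracle $O_r$ agrees with $O_0$ on all $s$ calls made against $O_0$, and then the two outputs coincide. The event that the output is at most $2P_0(F)$ has probability at least $2/3$ against $O_0$ and at most $1/3$ against $O_r$. Hence $sp\ge1/3$. □

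## 3 Approximate Marginals

An *implicant* of $F$ is a conjunction $C\le F$. The *fractional DNF size* $\tau(F)$ is the minimum of $\sum_C y_C$ over nonnegative weights on implicants such that $\sum_C y_CC(v)\ge1$ for all $v\in S$.

If we draw $k$ independent implicants with probabilities $y_C/\tau(F)$, each $v\in S$ is missed with probability at most $e^{-k/\tau(F)}$. The smallest DNF for $F$ therefore has between $\tau(F)$ and $\lceil n\tau(F)\rceil$ terms (compare Lovász, 1975).

For fixed accuracy, the reduction of Dworkin et al. makes $O(kn)$ calls on a DNF with $k$ terms. The next lemma improves this by never generating a complete assignment. Its proof is in the appendix.

**Lemma 2.** *Let $F$ be a DNF with $k$ terms and let $\alpha\in(0,1)$. An efficient algorithm approximates $P(F)$ within $1\pm\alpha$, with probability $0.9$, using $O(k\alpha^{-2}\log n)$ calls to an $\epsilon$-oracle, where $\epsilon=\Theta(\alpha^2/(kn))$.*

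Our main theorem shows that nothing beyond DNFs can be reached.

**Theorem 1.** *For every query $F$ and every $\epsilon\in(0,1)$, boosting an $\epsilon$-oracle to $F$ takes at least $\tau(F)/3$ calls, even with soft evidence. Conversely, $O(\tau(F)\log n)$ calls suffice without soft evidence, for some $\epsilon=\Omega(1/(n\tau(F)))$.*

*Proof.* For the upper bound, draw $\lceil7\tau(F)\rceil$ implicants as above, and let $F'\le F$ be their disjunction. The expectation of $P(F)-P(F')$ is at most $e^{-7}P(F)$. By Markov's inequality, $P(F')\ge0.9P(F)$ with probability at least $0.99$. Now apply Lemma 2 to $F'$ with $\alpha=1/4$.

For the lower bound, linear programming duality gives a distribution $Q$ on $S$ with $Q(C)\le1/\tau(F)$ for every implicant $C$. We hide a point drawn from $Q$ behind two layers of background mass. Set
$$\beta=2^{-n}/8,\qquad \gamma=\epsilon\beta,\qquad \eta=\epsilon\gamma^n .$$
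Let $w_0$ equal $1$ on $U$ and $\eta\beta$ on $S$, and let $Z\ge1$ be its total mass. Draw $x$ from $Q$, and define
$$P_0=\frac{w_0}{Z},\qquad P_x=\frac{w_0+\eta\delta_x}{Z+\eta}.$$
Then $P_x(F)>\eta/(2Z)\ge4P_0(F)$.

Consider a call $\phi\neq0$. By rescaling, we may assume that $\phi_i(0)+\phi_i(1)=1$ for all $i$. Say that $\phi$ *sees* $x$ if $\eta\phi(x)>\epsilon\,w_0(\phi)$. If $\phi$ does not see $x$, then
$$\frac1{1+\epsilon}\le\frac{P_0(\phi)}{P_x(\phi)}\le1+\eta\le 1+\epsilon,$$
so $P_0(\phi)$ is a valid answer for $P_x$. Let $O_0$ be exact. Let $O_x$ answer $P_0(\phi)$ when $\phi$ does not see $x$, and $P_x(\phi)$ otherwise.

It remains to bound the probability that $\phi$ sees $x$. The assignments $v$ with $\phi_i(v_i)>\gamma$ for all $i$ form a conjunction $C_\phi$. Suppose that $\phi$ sees $x$. Since $w_0\ge\eta\beta$ everywhere, we have $\phi(x)>\epsilon\beta=\gamma$, so $x$ satisfies $C_\phi$. Moreover, $C_\phi$ is an implicant, because a point of $U$ satisfying it would give
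$$\epsilon\,w_0(\phi)>\epsilon\gamma^n=\eta\ge\eta\phi(x).$$
Thus all points seen by $\phi$ lie in one implicant, and Lemma 1 applies with $p=1/\tau(F)$. □

By decreasing $\beta$, we obtain the same lower bound for any fixed approximation factor.

If $F$ is monotone, an implicant contains at most one minimal satisfying assignment, so $\tau(F)$ is the number of such assignments. In particular, the query $T_{n,q}$ that at least $q$ of the $n$ variables are true has $\tau(T_{n,q})=\binom nq$.

## 4 Exact Marginals

The proof of Theorem 1 fails at $\epsilon=0$, because exact answers can be subtracted to cancel the background. We now describe what this makes possible.

A *polynomial with $s$ terms* is a real linear combination of at most $s$ conjunctions. If its coefficients are integers, its *weight* is the sum of their absolute values. A *disequality* is a query of the form $[g\ne0]$, where $g$ is a polynomial.

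**Envelopes** The KLM algorithm is importance sampling in which the proposal is weighted by the number of satisfied terms. Only two properties of that weighting are needed.

**Definition 2** (Envelopes). An *$(s,K)$-envelope* for $F$ is a random polynomial $h$ with $s$ terms such that always $h\ge F$, and $\mathrm E[h(v)]\le K\,F(v)$ for every $v$.

**Algorithm 1** Envelope Sampling

```
draw h from the envelope
D ← P(h)
if D = 0 then return 0
for t = 1 to ⌈100K/α²⌉ do
    C ← empty conjunction
    for i = 1 to n do
        with probability P(h·C·x_i) / P(h·C)
            C ← C ∧ x_i
        else
            C ← C ∧ ¬x_i
    v ← the assignment satisfying C
    Y_t ← D·F(v) / h(v)
return the average of the Y_t
```

**Lemma 3.** *Given an $(s,K)$-envelope, Algorithm 1 makes $O(nsK/\alpha^2)$ exact calls and approximates $P(F)$ within $1\pm\alpha$ with probability at least $0.8$.*

*Proof.* The product of $h$ with a conjunction has $s$ terms, so each quantity in the algorithm costs $s$ calls. We always have $D\ge P(F)$. By Markov's inequality, $D\le10K\,P(F)$ with probability at least $0.9$; condition on such an $h$. The assignment $v$ has probability $h(v)P(v)/D$. Hence $Y_t\in[0,D]$ has mean $P(F)$ and variance at most $10K\,P(F)^2$. Chebyshev's inequality finishes the proof. □

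**Lower Bounds** For a converse, we must extract a polynomial from an arbitrary adaptive algorithm. We do this by running it against Gaussian background mass. The next two lemmas are proved in the appendix.

**Lemma 4.** *There is a number $M\ge1$, depending only on $n$, with the following property. Suppose that an exact oracle, with or without soft evidence, can be boosted to $F$ with $s$ calls. Then for every nonempty $A\subseteq S$ and every $\eta>0$, there are a space $\Lambda$ spanned by at most $s+1$ admissible calls and a set $A'\subseteq A$ with $|A'|\ge|A|/5$, such that for each $x\in A'$ some $g_x\in\Lambda$ satisfies*
$$g_x(x)=1,\qquad |g_x|\le\eta\ \text{ on }U,\qquad |g_x|\le M\ \text{ on }S.$$

**Lemma 5.** *For infinitely many $n$, there is an affine function $g$ with integer coefficients and weight $W=2^{\Theta(\sqrt n)}$ such that boosting an exact oracle to $[g\ne0]$ takes at least $W^{1/11}$ calls.*

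**Theorem 2.** *The following hold for exact oracles.*

1. *If $g$ has $s$ terms, integer coefficients and weight $W$, then $P(g\neq0)$ can be approximated within $1\pm\alpha$, with probability $0.8$, using $O(ns^2W^2/\alpha^2)$ calls and polynomial overhead.*
2. *If the oracle can be boosted to $F$ with $s$ calls, then $F=[g\ne0]$ for a polynomial $g$ with $4n(s+1)$ terms.*
3. *The bound in part 1 cannot be replaced by $\mathrm{poly}(n,s)\,W^{o(1)}$.*

*Proof.* Part 1 follows from Lemma 3, because $g^2$ is an $(s^2,W^2)$-envelope. Part 3 follows from Lemma 5.

For part 2, apply Lemma 4 and let $\eta\to0$. There are finitely many pairs $(\Lambda,A')$, so one pair occurs along a subsequence. The functions $g_x$ are bounded, so we may pass to limits $g_x\in\Lambda$ that vanish on $U$ and have $g_x(x)=1$.

Start with $A=S$, remove $A'$, and repeat. Since $2^n(4/5)^{4n}<1$, all of $S$ is removed within $4n$ rounds. A generic linear combination of the resulting $g_x$ vanishes exactly on $U$, and it has $4n(s+1)$ terms. □

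**Rigorous Upper Bounds** Theorem 2 leaves open which disequalities with large coefficients are boostable. We can close this gap for algorithms that also certify an upper bound on $P(F)$, as KLM does with the union bound. An $(s,K)$-envelope provides the bound $P(h)$ using $s$ calls, and it is essentially the only way to do so.

**Theorem 3.** *Suppose that an algorithm makes $s$ exact calls and, for every $P$ and every choice of its coins, outputs a number $B\ge P(F)$. Suppose also that for every $P$ we have $B\le K\,P(F)$ with positive probability. Then $F$ has an $(s+1,K+1)$-envelope.*

*Proof.* Let $\mathcal H$ be the set of polynomials with $s+1$ terms that vanish on $U$ and are at least 1 on $S$. We first show that for every distribution $Q$ of full support on $S$, some $h\in\mathcal H$ has $Q(h)\le K$.

Let $P$ be proportional to $1_U+\eta Q$. Take a run with $B\le K\,P(F)$, and let $\Lambda$ be the span of its calls and the constant 1. Any distribution $P'$ that agrees with $P$ on $\Lambda$ produces the same run, so $P'(F)\le B$. By linear programming duality, some $h\in\Lambda$ has $h\ge F$ and $P(h)\le B$. Therefore
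$$\sum_{v\in U}h(v)+\eta\,Q(h)\le K\eta .$$
These functions $h$ remain bounded as $\eta\to0$. The polynomials with $s+1$ terms form a finite union of subspaces, so any limit point lies in $\mathcal H$ and has $Q(h)\le K$.

Now suppose that no convex combination of members of $\mathcal H$ is below $K+1$ throughout $S$. A separating hyperplane gives a distribution $Q$ on $S$ with $Q(h)\ge K+1$ for all $h\in\mathcal H$. Mixing $Q$ with a little of the uniform distribution contradicts the previous paragraph. So such a convex combination exists, and it defines the envelope. □

In particular, a rigorous upper bound within a polynomial factor can always be sharpened to a $1\pm\alpha$ approximation with polynomially many calls.

## 5 Threshold DNFs

A threshold term is satisfied when the total weight of its true literals reaches its threshold, and a threshold DNF is a disjunction of such terms. We take the weights to be positive integers. A negative weight can be removed by negating its literal and raising the threshold.

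With approximate marginals, $T_{n,q}$ for $q\le n/2$ is boostable with polynomially many calls only when $q$ is constant. With exact marginals, the boundary moves to $q=O(\log n)$.

**Upper Bound** We build an envelope by color-coding (Alon, Yuster and Zwick, 1995), which Arvind and Raman (2002) combined with KLM to count small subgraphs. We use the following result of Naor, Schulman and Srinivasan (1995). For $m\ge q$ there is a family of $2^{O(q)}\log(2m)$ colorings of $[m]$ with $q$ colors, constructible in time $2^{O(q)}\mathrm{poly}(m)$, such that every $q$-element set receives all $q$ colors under some coloring.

**Theorem 4.** *Let $F$ be a threshold DNF with $k$ terms, arbitrary positive integer weights, and thresholds at most $q$. Given an exact oracle, $P(F)$ can be approximated within $1\pm\alpha$, with probability $0.8$, using $2^{O(q)}\mathrm{poly}(n,k,1/\alpha)$ calls and arithmetic operations.*

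*Proof.* Consider a satisfiable term with threshold $q'$. Replace each literal of weight $w$ by $\min(w,q')$ copies, so that the term holds exactly when at least $q'$ copies are true. For a coloring $\chi$ of the copies with $q'$ colors, let $N_c$ be the conjunction stating that no copy of color $c$ is true, and put
$$h_\chi=\prod_{c=1}^{q'}(1-N_c).$$
This is a $0/1$-valued polynomial with $2^{q'}$ terms. If $h_\chi=1$, then the term holds. If the term holds, then $h_\chi=1$ for some $\chi$ in the family above. Summing over all colorings and terms gives a $(2^qJ,J)$-envelope with $J=2^{O(q)}k\log n$. Now apply Lemma 3. □

**Lower Bound** The exponential dependence on $q$ is necessary. The same argument limits the advantage of exact marginals for every monotone query.

**Theorem 5.** *For $q\le n/2$, boosting an exact oracle to $T_{n,q}$ takes at least $(2^q-1)/3$ calls. If an exact oracle can be boosted to a monotone query $F$ with $s$ calls, then $F$ has a DNF with at most $6s(n+1)^{\lceil\log_26s\rceil}$ terms.*

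*Proof.* Identify assignments with subsets of $[n]$. Choose $x$ uniformly among the $N$ minimal satisfying assignments, and choose $R$ uniformly among the nonempty subsets of $x$. Put
$$\sigma=\sum_{J\subseteq R}(-1)^{|J|}\,\delta_{x\setminus J}.$$
This has total mass zero, and by minimality every point of its support other than $x$ lies in $U$. Let $P_0$ be uniform on $U$, and let $P_{x,R}=P_0+\sigma/|U|$. Then $P_{x,R}$ is a distribution and $P_{x,R}(F)>0=P_0(F)$.

Fix a conjunction $C$ with unnegated variables $C^+$ and negated variables $C^-$, and suppose that $\sigma(C)\ne0$. Some $x\setminus J$ satisfies $C$, so $C^+\subseteq x$ and $C^-\cap x\subseteq R$. Every variable of $R$ must appear in $C$, since otherwise the sum cancels in pairs. Hence $R\setminus C^+=C^-\cap x$. Given $x$, this leaves at most $2^{|C^+|}$ choices for $R$, so
$$\Pr[\sigma(C)\ne0\mid x]\le\mathbb I(C^+\subseteq x)\,\frac{2^{|C^+|}}{2^{|x|}-1}.\tag{1}$$

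For $T_{n,q}$ we have $\Pr[C^+\subseteq x]\le(q/n)^{|C^+|}\le2^{-|C^+|}$. Thus Lemma 1 applies with $p=1/(2^q-1)$.

For general $F$, let $j=\lceil\log_26s\rceil$. At most $(n+1)^j$ sets $x\supseteq C^+$ have $|x\setminus C^+|\le j$. For all other $x$, the bound (1) is at most $2^{-j}\le1/(6s)$. Lemma 1 gives
$$\frac1{3s}\le\frac{(n+1)^j}{N}+\frac1{6s},$$
which is the claimed bound on $N$. □

So for monotone queries, exactness gives at most a quasi-polynomial advantage, and $T_{n,q}$ with $q=\lceil\log_2 n\rceil$ attains it.

Without monotonicity the advantage is exponential. For even $n$, consider the query $[\sum_ix_i\ne n/2]$. Each implicant lies on one side of the middle layer, so $\tau=2\binom n{n/2+1}$. By Theorem 2, polynomially many exact calls suffice. This query is a threshold DNF with two terms, and each term alone takes $2^{\Omega(n)}$ exact calls (fix two variables and apply Theorem 5). A threshold DNF can therefore be easy even though all of its terms are hard.

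## 6 Soft Evidence

An exact oracle with soft evidence handles any threshold term by interpolation, as Broadrick et al. (2025) do for unit weights. The cost is pseudo-polynomial, like that of the dynamic program of Dworkin et al. Our last result shows that no reduction can avoid this, even if it only approximates.

**Theorem 6.** *With an exact oracle accepting soft evidence, $W+1$ calls determine the probability of any threshold term of total weight $W$. For infinitely many $W$, boosting to some such term on $O(\log W)$ variables takes at least $W/10-1$ calls.*

*Proof.* Let $L(v)$ be the total weight of the true literals. For $t>0$, the function $t^{L(v)}$ is a product function. Its expectation is a polynomial in $t$ of degree at most $W$ whose coefficients give the law of $L$, so $W+1$ values determine that law.

For the lower bound, read $2\ell$ variables as two $\ell$-bit integers $y,z$, and let $F=[y\ge z]$. With $N=2^\ell$, this is a threshold term of total weight $W=2(N-1)$. Apply Lemma 4 to the diagonal $A=\{(y,y)\}$. Form the square matrix
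$$G(y,z)=g_{(y,y)}(y,z),\qquad (y,y),(z,z)\in A'.$$

The space $\Lambda$ is spanned by at most $s+1$ functions $a_j(y)b_j(z)$. Hence $G(y,z)=\sum_jc_j(y)a_j(y)b_j(z)$ has rank at most $s+1$. On the other hand, $G$ has unit diagonal, its entries with $y<z$ are at most $\eta$ in absolute value, and the others are at most $M$. Every nonidentity permutation uses an entry with $y<z$, so $|\det G-1|\le N!\,M^N\eta<1$ for small $\eta$. Therefore $s+1\ge|A'|\ge N/5$. □

## 7 Future Work

We have determined which queries can be boosted from approximate marginals. For exact marginals, our characterization is complete for algorithms that certify an upper bound, and otherwise holds only up to the size of the coefficients. We do not know whether every query that is boostable with polynomially many exact calls has an envelope with polynomial parameters. It would also be interesting to settle the $\log n$ factor in Theorem 1, to find the base of the exponential in Theorems 4 and 5, and to characterize the queries reachable with exact soft evidence.

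## Technical Appendix

**Proof of Lemma 2.** We simulate the self-adjusting coverage algorithm of KLM, first assuming exact answers.

Let $D=\sum_iP(T_i)$, and output 0 if $D=0$. In one trial, choose $T_i$ with probability $P(T_i)/D$ and draw $v$ from $P(\cdot\mid T_i)$. Then test independent uniformly random terms on $v$ until one is satisfied, and let $L$ be the number of tests. If $v$ satisfies $c(v)$ terms, it is drawn with probability $c(v)P(v)/D$, and $L$ is then geometric with mean $k/c(v)$. Hence
$$\lambda:=\mathrm E[L]=kP(F)/D\le k,\qquad \mathrm E[L^2]\le2k\lambda .$$

Stop after $B=\lceil c_0k/\alpha^2\rceil$ tests in total, where $c_0$ is a large constant. If $N$ trials were completed, output $DB/(k\max(N,1))$. For $r\le2B/\lambda$, the total length of $r$ trials has mean $r\lambda$ and variance at most $4kB$. Apply Chebyshev's inequality at $r=\lceil(1+\alpha/4)B/\lambda\rceil$ and at $r=\lfloor(1-\alpha/4)B/\lambda\rfloor$. It shows that $N=(1\pm\alpha/3)B/\lambda$ with probability at least $0.95$.

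We do not draw $v$ explicitly. Instead we maintain a conjunction $C$, initially $T_i$, such that the conditional law of $v$ given the past is $P(\cdot\mid C)$. To test a term $l_1\wedge\dots\wedge l_m$, put
$$p_t=P(C\wedge l_1\wedge\dots\wedge l_t)/P(C),\qquad 1=p_0\ge\dots\ge p_m .$$
Draw $u$ uniformly from $[0,1]$, and find by binary search the largest $t$ with $u\le p_t$. This $t$ has the law of the number of initial literals satisfied by $v$. Add $l_1,\dots,l_t$ to $C$, together with $\neg l_{t+1}$ if $t<m$. The invariant is preserved, and the test costs $O(\log n)$ calls.

Now use an $\epsilon$-oracle with $\epsilon\le1/3$, and couple the run with the exact one. Each computed $p_t$ has error at most $3\epsilon$. A test can therefore differ only if $u$ is within $3\epsilon$ of some $p_t$, which has probability $O(n\epsilon)$. Each choice of $T_i$ differs with probability $O(\epsilon)$. For $\epsilon$ a small constant multiple of $1/(nB)$, the two runs agree with probability at least $0.95$. The error in $D$ contributes a further factor of $1\pm\epsilon$, so the output is within $1\pm\alpha$ of $P(F)$. □

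**Proof of Lemma 4.** We measure the progress of adaptive Gaussian observations by relative entropy, as in Arias-Castro, Candès and Davenport (2013).

Let $a=4\sqrt n$, $H=10a2^n$ and $M=5H$. Put $\sigma_v=1$ on $S$ and $\sigma_v=M/\eta$ on $U$. With independent standard Gaussians $\xi_v$, define
$$w_0(v)=\sigma_v(a+\xi_v),\qquad w_x=w_0+H\delta_x\quad(x\in A).$$
With probability at least $0.99$, all $|\xi_v|<a$. In that case the weights are positive, $w_0(F)<H/5$, and $w_x(F)>H$.

Run the algorithm on a weight function $w$ by first requesting $w(1)$, dividing later answers by it, and multiplying the output by it. This takes $s+1$ calls. On answers that no distribution could produce, let the algorithm stop with an arbitrary output. The event $E$ that the output is below $H/2$ then satisfies
$$\Pr\nolimits_0[E]\ge0.66,\qquad \Pr\nolimits_x[E]\le0.34.\tag{2}$$

Fix the coins. Orthonormalize the successive calls in the inner product $\langle f,g\rangle=\sum_v\sigma_v^2f(v)g(v)$, obtaining $e_1,e_2,\dots$. We skip linearly dependent calls, whose answers are already determined. The transcript is equivalent to the sequence
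$$Y_t=w(e_t)-a\sum_v\sigma_ve_t(v),$$
and $e_t$ is a function of $Y_1,\dots,Y_{t-1}$. The vectors $(\sigma_ve_t(v))_v$ are orthonormal. Hence, given the past, $Y_t$ has law $\mathcal N(0,1)$ under $w_0$ and law $\mathcal N(He_t(x),1)$ under $w_x$.

Let $I_x=H^2\sum_te_t(x)^2$. Truncate the run just before the first call that would raise this sum above $1/25$. By the chain rule, the relative entropy between the two laws of the truncated transcript is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$. It follows that
$$\Pr\nolimits_0[E]\le\Pr\nolimits_x[E]+0.1+\Pr\nolimits_0[I_x>1/25].$$
Averaging over the coins and using (2), we get $\Pr_0[I_x>1/25]\ge1/5$ for every $x\in A$.

Consequently, in some run against $w_0$, the set $A'=\{x\in A:I_x>1/25\}$ has size at least $|A|/5$. Let $\Lambda$ be the span of the calls in that run, and for $x\in A'$ put
$$g_x=\frac{\sum_te_t(x)\,e_t}{\sum_te_t(x)^2}.$$
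Then $g_x(x)=1$ and $\langle g_x,g_x\rangle=H^2/I_x<M^2$. Thus $|g_x(v)|\le M/\sigma_v$ for every $v$, as required. □

**Proof of Lemma 5.** We first defeat narrow conjunctions by symmetrization (Minsky and Papert, 1969). We then remove wide conjunctions with a gadget in the style of Krause and Pudlák (1997).

*Narrow conjunctions.* Let $d$ be large and let $\ell=10d$. Take a bit string $z$ consisting of blocks $0,\dots,\ell-1$, each of length $6d$. Let $y_j$ be the number of ones in block $j$, minus $3d$, and put $G(z)=\sum_j2^jy_j$.

For $c=(c_0,\dots,c_\ell)\in\{-d,\dots,d\}^{\ell+1}$, let $\mu_c$ be uniform on the strings with $y_j=2c_{j+1}-c_j$ for all $j$. On these strings the sum telescopes, giving
$$G=2^\ell c_\ell-c_0 .$$

A monomial using $t_j$ bits of block $j$ has expectation $\prod_j\binom{y_j+3d}{t_j}/\binom{6d}{t_j}$ under $\mu_c$. So if $f(z)$ has degree at most $2d$, then $\mu_c(f)$ is a polynomial in $c$ of degree at most $2d$ that depends on $c$ only through $y$. The points
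$$e=(1,0,\dots,0)\qquad\text{and}\qquad(0,-2^{-1},\dots,-2^{-\ell})$$
give the same $y$. Let $L_{-d},\dots,L_d$ be the Lagrange basis polynomials for the nodes $-d,\dots,d$. Interpolating at the second point gives
$$\mu_e(f)=\sum_{c:\,c_0=0}\lambda_c\,\mu_c(f),\qquad\lambda_c=\prod_{j=1}^{\ell}L_{c_j}(-2^{-j}).\tag{3}$$
All sums over $c$ below are restricted to $c_0=0$.

For $|t|\le1/2$ we have $0\le L_0(t)\le1$, and for $i\ne0$,
$$|L_i(t)|=\frac{|t|\prod_{m=1}^d(m^2-t^2)}{|t-i|\,(d+i)!\,(d-i)!}\le2|t| .$$
Therefore
$$\sum_{c:\,c_\ell\ne0}|\lambda_c|\le4d\,2^{-\ell}\prod_{j=1}^{\ell-1}(1+4d\,2^{-j})\le4d\,e^{4d}\,2^{-10d}.\tag{4}$$
Thus $\mu_e$, on which $G=-1$, has the same low-degree moments as a signed measure that puts very little weight outside $\{G=0\}$.

*Wide conjunctions.* Replace each bit of $z$ by the sum of three new variables, minus 1. This turns $G$ into an affine function $g$ of $n=180d^2$ variables, with weight $W=27d(2^{10d}-1)$. Let $F=[g\ne0]$.

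A *placement* $\pi$ chooses, in each triple, one variable to be 0, one to be 1, and one to carry the original bit. Let $\mu_c^\pi$ be the image of $\mu_c$ under this embedding, on which $g=G$.

Call a conjunction *wide* if it touches more than $2d$ triples. A uniformly random placement falsifies any given literal with probability $1/3$, independently across triples. So a wide conjunction escapes being falsified with probability at most $(2/3)^{2d}\le2^{-d}$.

Draw $N=n4^d$ independent placements. By Hoeffding's inequality, a given wide conjunction escapes for more than a $2^{1-d}$ fraction of them with probability at most $e^{-2n}$. There are only $3^n$ conjunctions, so we can fix a list of $N$ placements for which this never happens.

*The hard distributions.* For $\pi$ chosen uniformly from the list, define
$$w_0=\sum_{\pi'\text{ in the list}}\ \sum_c|\lambda_c|\,\mu_c^{\pi'},\qquad w_\pi=w_0+\mu_e^\pi-\sum_c\lambda_c\,\mu_c^\pi .$$
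Both are nonnegative. By (3), they agree on every conjunction that is not wide, and in particular they have the same total mass. They also agree on every conjunction that $\pi$ falsifies.

Since $w_\pi\ge\mu_e^\pi$, we have $w_\pi(F)\ge1$. By (4), for large $d$,
$$w_0(F)\le n4^d\cdot4d\,e^{4d}\,2^{-10d}<1/4 .$$
After normalizing, Lemma 1 applies with $p=2^{1-d}$. Boosting to $F$ therefore takes at least $2^d/6\ge W^{1/11}$ calls, for all large $d$. □
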